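# Pairwise Ensemble Bayesian Optimisation: Minimax Regret under an Unknown Stationary Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noisy maximisation of a function in the reproducing kernel Hilbert space (RKHS) of an unknown stationary kernel. The kernel is one of $M$ candidates, each with maximum information gain at most $\gamma$, and $M=\infty$ means that no list is given. Existing general guarantees grow as $\sqrt M$. We determine the minimax rates after $T$ queries. With $\ell=\min\{\gamma,\log 2M\}$, the simple regret is $\min\{1,\sqrt{\gamma\ell/T}\}$ up to logarithmic factors. The cumulative regret is $\min\{T,\sqrt{M\gamma T},(\gamma\ell)^{1/3}T^{2/3}\}$, up to logarithmic factors when $\log M$ is polylogarithmic in $T$, and up to an arbitrarily small power of $T$ in general. Our main algorithm takes a consensus over pairs of Gaussian process experts. The lower bounds hold for all adaptive learners.

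## 1 Introduction

Many design problems require maximising a function that can only be evaluated through costly, noisy experiments. Bayesian optimisation (BO) guides these experiments with a Gaussian process (GP) surrogate. When the kernel is known, the attainable simple and cumulative regrets are about $\sqrt{\gamma_T/T}$ and $\sqrt{\gamma_TT}$, where $\gamma_T$ is the maximum information gain (Vakili et al., 2021; Li and Scarlett, 2022; Ma and Scarlett, 2026).

The kernel is rarely known, so one hedges over $M$ candidates. Agarwal et al. (2017) asked whether the cost of hedging in bandit problems can be logarithmic in $M$, and Kassraie et al. (2023) pursued the question for reward models. For arbitrary kernels it cannot, because $M$ rank-one kernels with disjoint supports encode an $M$-armed bandit. That example says nothing about *stationary* kernels, which are the usual choice in BO and which treat all locations alike.

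Ramazyan and Derkach (2026) fit an ensemble of stationary GP experts to shared data. They control all experts with one confidence parameter, form a consensus, and add an ensemble radius. Their subject is uncertainty about a context distribution, and they assume that *every* expert is correct. We study the case in which only *one* expert need be correct. If experts are merged in pairs, then every pair containing the correct expert is itself correct. One row of the table of pairs is therefore an ensemble of their kind, and a suitable consensus inherits its accuracy without identifying it.

**Contributions.**

- We give a pairwise ensemble algorithm with simple regret $\tilde O(\sqrt{\gamma_T\log(2M)/T})$, where $\gamma_T$ belongs to the best correct kernel. A second algorithm needs no list and attains $\tilde O(\gamma_T/\sqrt T)$.
- We prove that the better of these two rates is minimax optimal for every $M$. Without a list, vanishing regret is possible for $\gamma=T^\alpha$ when $\alpha<1/2$ and impossible when $\alpha>1/2$. With a known kernel it is possible for all $\alpha<1$.
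- We determine the minimax cumulative regret. In particular, no learner attains $\mathrm{poly}(\gamma,\log M,\log T)\sqrt T$, even in one dimension. With logarithmic dependence on $M$, the optimal exponent of $T$ is $2/3$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 the conclusions. Longer proofs are in Appendix A.

**Notation.** The search space is $\mathcal X=[0,1]^d$ with $d$ fixed, and the budget is $T\ge3$. A stationary kernel is $k(x,x')=\int e^{2\pi i\langle\omega,x-x'\rangle}\varrho(d\omega)$, where $\varrho$ is a symmetric measure of mass at most one. Its RKHS $\mathcal H_k$ consists of the functions
$$g=\mathrm{Re}\int\alpha(\omega)e^{2\pi i\langle\omega,\cdot\rangle}\varrho(d\omega),\tag{1}$$
and $\|g\|_k$ is the least possible $\|\alpha\|_{L_2(\varrho)}$. A kernel is *correct* for the objective $f$ if $\|f\|_k\le B$. We assume $|f(x)-f(x')|\le BL\|x-x'\|_\infty$ with $L\ge1$. The noise variables $\epsilon_t$ are independent, centred and $R$-sub-Gaussian. The learner knows $B,L,R$. Positive constants $c,C$ depend only on $d$, and $\tilde O$ hides powers of $\log(LT)$, never of $\log M$. We write $\mathrm{sinc}(t)=\sin(\pi t)/(\pi t)$.

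## 2 Related Works

The analysis of BO through information gain is due to Srinivas et al. (2010). Berkenkamp et al. (2019) and Ziomek et al. (2024) handle unknown lengthscales and norms, using the fact that the function classes are nested. Liu and Singh (2023) show that cumulative regret cannot adapt optimally to unknown smoothness. In a nested family, however, the rate of the largest class is always attainable, so the number of candidates is not the obstacle.

For general lists, Ziomek et al. (2025) obtain a leading term $\sqrt{M\gamma T}$ when $f$ is drawn from one of $M$ priors. Sandberg and Chehreghani (2025) study Thompson sampling with a hyperprior, and Ketabati Augustinsson and Bridges (2026) study libraries of warped kernels. Their bounds are also polynomial in $M$. In the RKHS setting, running a known-kernel algorithm with the sum of the candidates gives $\sqrt{M\gamma T}$.

Kassraie et al. (2023) achieve polylogarithmic dependence on $M$ for finite-dimensional feature maps. Their bound contains a $T^{3/4}$ term and depends on the smallest eigenvalue of a covariance matrix of all the features together. We need no eigenvalue condition. Hao et al. (2020) prove a $T^{2/3}$ lower bound for sparse linear bandits using an action set with costly but informative actions. We use that trade-off, but must create it on an interval with stationary kernels.

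Avron et al. (2019) show that one boundary-weighted design serves every stationary kernel for $L_2$ regression in one dimension. Meyer and Musco (2020) deduce a $\log M$ cost for kernel tuning. Our design is a product version of theirs. Ostrovskii (2024) studies estimation under an unknown shift-invariant structure.

Estimating a linear functional over a union of convex sets through pairs of sets goes back to Cai and Low (2004) and Juditsky and Nemirovski (2020). Our offsets are in the spirit of Goldenshluger and Lepski (2011), and our list-free estimator thresholds as in Donoho and Johnstone (1994). The rate $\gamma/\sqrt T$ has an analogue for sparse linear functionals (Collier et al., 2017). Such lower bounds do not transfer to BO, where the learner can evaluate any given point directly.

Our lower bounds combine moment matching (Lepski et al., 1999), planted constraints with limited independence (Feldman et al., 2015), and a one-at-a-time replacement argument like that of Cheu and Ullman (2021). The new step is to make these work against adaptive queries to a *sum* of planted functions.

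## 3 Preliminaries

### 3.1 Bayesian Optimisation

At iteration $t$ the learner chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. At the end it recommends a point $\hat x$. The simple and cumulative regrets are
$$S_T=\max f-f(\hat x),\qquad R_T=\sum_{t=1}^T(\max f-f(x_t)).$$

### 3.2 Surrogate Model

Given $n$ observations and $\lambda>0$, the expert with kernel $k$ has
$$\mu(x)=k_n(x)^\top(K+\lambda I)^{-1}y,\qquad\sigma^2(x)=\lambda^{-1}\big(k(x,x)-k_n(x)^\top(K+\lambda I)^{-1}k_n(x)\big),$$
where $K$ is the Gram matrix and $k_n(x)=(k(x,x_t))_{t\le n}$. Write $k_x=k(\cdot,x)$. Completing the square gives
$$\sigma^2(x)=\min_{a\in\mathbb R^n}\Big\{\lambda^{-1}\Big\|k_x-\sum_ta_tk_{x_t}\Big\|_k^2+\|a\|_2^2\Big\},\tag{2}$$
and the minimiser $a^*$ satisfies $\mu(x)=\langle a^*,y\rangle$. The next bound is standard (Vakili et al., 2021).

**Lemma 3.1.** *Let the queries be independent of the noise and let $f\in\mathcal H_k$. For each $x$ and $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,*
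$$|\mu(x)-f(x)|\le\big(\lambda^{1/2}\|f\|_k+R\sqrt{2\Lambda}\big)\sigma(x).$$

Appendix A.1 recalls the proof.

### 3.3 Maximum Information Gain

Let $\gamma_T(k)=\max_{x_1,\dots,x_T}\log\det(I+K)$. This quantity is monotone and subadditive in $k$. For the unit cells $Q_v=v+[0,1)^d$, define the *spectral occupancy*
$$D(k)=\sum_{v\in\mathbb Z^d}\min\{1,T\varrho(Q_v)\}.$$

**Lemma 3.2.** *Every stationary kernel satisfies $D(k)\le2\cdot16^d\gamma_T(k)$.*

The proof, in Appendix A.2, refines the Cauchy–Schwarz argument by which Ramazyan and Derkach (2026) bound the posterior variance from below.

### 3.4 Kernel-Robust Optimisation

For minimax statements take $B=R=1$ and Gaussian noise. Let $\mathcal F(\mathcal K)$ be the set of $L$-Lipschitz functions for which some kernel in $\mathcal K$ is correct. Define
$$S^*=\sup_{\mathcal K}\ \inf_{\text{learner}}\ \sup_{f\in\mathcal F(\mathcal K)}\mathbb E\,S_T,$$
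and define $R^*$ likewise with $R_T$. Here $\mathcal K$ ranges over sets of at most $M$ stationary kernels with $\gamma_T(k)\le\gamma$, and the learner knows $\mathcal K$. For $M=\infty$, the worst set contains all such kernels. Throughout, $\gamma\ge1$ and
$$\ell=\min\{\gamma,\log2M\}.$$

## 4 Method

Order the experts so that $\gamma_T(k_1)\le\dots\le\gamma_T(k_M)$, and let $m^*$ be the first correct one. For each pair, let $\mu_{mm'},\sigma_{mm'}$ be the posterior of the kernel $k_{mm'}=(k_m+k_{m'})/2$. Then $\|f\|_{k_{m^*m'}}\le\sqrt2B$ for every $m'$.

Given a confidence parameter $\beta$, define the *radius* of an expert and the *consensus* by
$$\hat\varepsilon_m(x)=\beta\max_{m'\le m}\sigma_{mm'}(x),\qquad\hat f(x)=\max_m\min_{m'}\big[\mu_{mm'}(x)-\hat\varepsilon_m(x)+\hat\varepsilon_{m'}(x)\big].\tag{3}$$

**Lemma 4.1.** *If $|\mu_{m^*m}(x)-f(x)|\le\beta\sigma_{m^*m}(x)$ for all $m$, then $|\hat f(x)-f(x)|\le2\hat\varepsilon_{m^*}(x)$.*

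*Proof.* The table of pairs is symmetric, so $\beta\sigma_{m^*m}\le\hat\varepsilon_{m^*}+\hat\varepsilon_m$. Choosing $m=m^*$ in (3) gives $\hat f\ge f-2\hat\varepsilon_{m^*}$. Choosing $m'=m^*$ gives $\hat f\le f+2\hat\varepsilon_{m^*}$. ∎

It remains to make the radius of the correct expert small without knowing which expert that is. This is where stationarity enters. Let $J=\lceil LT\rceil$ and $\mathcal G=\{1/J,\dots,(J-1)/J\}^d$. Define the design density
$$\phi(z)=\prod_{i=1}^d\frac1{Z\,(\min\{z_i,1-z_i\}+1/J)},\qquad Z=2\log(1+J/2).$$

**Lemma 4.2.** *Draw $n\le T$ queries independently from $\phi$. For every stationary $k$, $x\in\mathcal G$ and $\lambda\ge1$, with probability at least $1-4e^{-\lambda}$,*
$$\sigma^2(x)\le C(1+\gamma_T(k))\log^{2d}(LT)/n.$$

The proof is in Appendix A.3.

> **Algorithm 1: Pairwise ensemble BO**
>
> **Input:** sample size $n\le T$, ordered kernels $k_1,\dots,k_M$, failure probability $\delta$.
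>
> 1. Set $\lambda=\log(6MJ^d/\delta)$ and $\beta=(B+R)\sqrt{2\lambda}$.
> 2. Query $x_1,\dots,x_n$, drawn independently from $\phi$.
> 3. Fit $\mu_{mm'},\sigma_{mm'}$ for all pairs.
> 4. Recommend a maximiser of the consensus (3) over $\mathcal G$.

**Theorem 4.3.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$S_T\le C(B+R)\log^d(LT)\sqrt{\frac{(1+\gamma_T(k_{m^*}))\log(MLT/\delta)}n}.$$

Without a list, we keep the design and replace the consensus by a thresholded local cosine expansion, defined in Appendix A.4.

**Theorem 4.4.** *There is an algorithm that receives no kernel, makes $n\le T$ queries, and runs in time polynomial in $T$ and $L$, with the following guarantee. For every correct stationary kernel $k$, with probability at least $1-\delta$,*
$$S_T\le C(B+R)\log^{2d}(LT)\,(1+\gamma_T(k))\sqrt{\frac{\log(LT/\delta)}n}.$$

**Theorem 4.5.** *For all $1\le M\le\infty$,*
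$$S^*=\tilde O\Big(\min\big\{1,\sqrt{\gamma\ell/T}\big\}\Big),\qquad R^*=\tilde O\Big(\min\big\{T,\sqrt{M\gamma T},(\gamma\ell)^{1/3}T^{2/3}\big\}\Big).$$

Appendix A.4 proves all three theorems.

## 5 Lower Bounds

Assume that $T$ exceeds an absolute constant, $\log^7T\le\gamma\le T$, and $\log L\ge\log^3T$. When $\log L$ is a fixed power of $\log T$, the factors hidden in Theorem 4.5 are polylogarithmic in $T$.

**Theorem 5.1.** *For all $1\le M\le\infty$,*
$$S^*\ge\frac14\min\Big\{1,\frac c{\log^3T}\sqrt{\frac{\gamma\ell}T}\Big\}.$$

The hard objective is a sum of many weak cosines whose phases agree at one hidden point. No single cosine can be identified, and low-order correlations reveal the point only to a learner that has essentially guessed it. The proof is in Appendices A.5 and A.6.

Recommending a uniformly chosen query shows that $R^*\ge TS^*$. Hence, for $M=\infty$ and $\gamma=T^\alpha$ with $\alpha>1/2$, we have $R^*\ge T/4$ for large $T$.

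**Theorem 5.2.** *For all $1\le M\le\infty$:*

*(a) $R^*\ge c\,(\log T)^{-8}\min\{\sqrt{M\gamma T},\ \gamma^{1/3}T^{2/3}\}$.*

*(b) For every $\zeta>0$ there is $C_\zeta$ such that, if $T\ge C_\zeta$ and $\log L\ge(\log T)^{C_\zeta}$, then*
$$R^*\ge T^{-\zeta}\min\big\{T,\sqrt{M\gamma T},(\gamma\ell)^{1/3}T^{2/3}\big\}.$$

Here a known part of the objective makes the near-optimal points behave like the vertices of a Boolean cube. Stationarity gives no help on that set, and leaving it is expensive. The proof is in Appendix A.7.

**Table 1.** Minimax rates, omitting the factors described above and the trivial caps $1$ and $T$.

| Number of kernels | Simple regret | Cumulative regret |
|---|---|---|
| $M\le(T/\gamma)^{1/3}$ | $\sqrt{\gamma/T}$ | $\sqrt{M\gamma T}$ |
| $(T/\gamma)^{1/3}<M<e^\gamma$ | $\sqrt{\gamma\log M/T}$ | $(\gamma\log M)^{1/3}T^{2/3}$ |
| $M\ge e^\gamma$, or no list | $\gamma/\sqrt T$ | $(\gamma T)^{2/3}$ |
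| Earlier general upper bound | $\sqrt{M\gamma/T}$ | $\sqrt{M\gamma T}$ |

## 6 Conclusions

Not knowing a stationary kernel multiplies the minimax simple regret by $\sqrt{\min\{\gamma,\log2M\}}$. Large ensembles are therefore statistically cheap when only the final design matters. For cumulative regret, the factor $\sqrt M$ is necessary until exploring first and then committing becomes the better strategy.

The results have three limitations. The powers of the logarithms grow with $d$. The lower bounds use highly oscillatory kernels, so particular lists may be easier. Finally, when $\log M$ exceeds every power of $\log T$, we determine the exponents of the cumulative regret but do not match it to logarithmic factors.

## 7 Impact Statement

This work is theoretical. Its guarantees require a correct stationary kernel to exist, and that assumption should be checked before they are used to certify a design.

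## References

- Agarwal, Luo, Neyshabur and Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- Avron, Kapralov, Musco, Musco, Velingker and Zandieh (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*.
- Berkenkamp, Schoellig and Krause (2019). No-regret Bayesian optimization with unknown hyperparameters. *JMLR*.
- Cai and Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*.
- Cheu and Ullman (2021). The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*.
- Collier, Comminges and Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*.
- Donoho and Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*.
- Feldman, Perkins and Vempala (2015). On the complexity of random satisfiability problems with planted solutions. *STOC*.
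- Goldenshluger and Lepski (2011). Bandwidth selection in kernel density estimation. *Annals of Statistics*.
- Hao, Lattimore and Wang (2020). High-dimensional sparse linear bandits. *NeurIPS*.
- Juditsky and Nemirovski (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*.
- Kassraie, Emmenegger, Krause and Pacchiano (2023). Anytime model selection in linear bandits. *NeurIPS*.
- Ketabati Augustinsson and Bridges (2026). No-regret Bayesian optimization with finite-library input-warped kernels. arXiv:2609.02993.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Li and Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Liu and Singh (2023). Adaptation to misspecified kernel regularity in kernelised bandits. *AISTATS*.
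- Ma and Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Meyer and Musco (2020). The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*.
- Ostrovskii (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
- Ramazyan and Derkach (2026). Ensemble distributionally robust Bayesian optimisation. arXiv:2605.07565.
- Sandberg and Chehreghani (2025). Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226.
- Scarlett, Bogunovic and Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Smale and Zhou (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation*.
- Srinivas, Krause, Kakade and Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
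- Vakili, Bouziani, Jalali, Bernacchia and Shiu (2021). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Ziomek, Adachi and Osborne (2024). Bayesian optimisation with unknown hyperparameters: regret bounds logarithmically closer to optimal. *NeurIPS*.
- Ziomek, Adachi and Osborne (2025). Time-varying Gaussian process bandits with unknown prior. *AISTATS*.

# Supplementary Materials

## A Missing proofs

### A.1 Confidence guarantees

*Proof of Lemma 3.1.* Write
$$\mu(x)-f(x)=\Big\langle f,\sum_ta_t^*k_{x_t}-k_x\Big\rangle_k+\sum_ta_t^*\epsilon_t.$$
By (2), the first term has absolute value at most $\lambda^{1/2}\|f\|_k\sigma(x)$, and $\|a^*\|_2\le\sigma(x)$. Given the queries, the second term is therefore $R\sigma(x)$-sub-Gaussian. ∎

### A.2 Spectral occupancy bound

*Proof of Lemma 3.2.* Take $\lambda=1$ and assume $D=D(k)>0$. For $g\in\mathcal H_k$, apply Cauchy–Schwarz to $g(x)=\langle g,k_x-\sum_ta_t^*k_{x_t}\rangle_k+\sum_ta_t^*g(x_t)$. By (2),
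$$g(x)^2\le\sigma^2(x)\Big(\|g\|_k^2+\sum_tg(x_t)^2\Big).\tag{4}$$

Let $\alpha=\min\{1,1/(T\varrho(Q_v))\}$ on $Q_v$. The measure $\alpha\varrho$ gives $Q_v$ a mass $m_v\le1/T$, and $\sum_vm_v=D/T$. Put
$$G(z)=\int\alpha(\omega)e^{2\pi i\langle\omega,z\rangle}\varrho(d\omega),\qquad g_x=\mathrm{Re}\,G(\cdot-x).$$
Then $g_x(x)=D/T$ and $\|g_x\|_k^2\le\int\alpha^2d\varrho\le D/T$. Moreover,
$$\int_{[-1,1]^d}|G|^2\overset{(i)}\le\Big(\frac{\pi^2}4\Big)^d\int_{\mathbb R^d}|G(z)|^2\prod_i\mathrm{sinc}^2(z_i/2)\,dz\overset{(ii)}\le\Big(\frac{\pi^2}2\Big)^d\sum_{\|v-v'\|_\infty\le1}m_vm_{v'}\overset{(iii)}\le\frac{15^dD}{T^2},$$
where (i) uses $\mathrm{sinc}(1/2)=2/\pi$, (ii) uses that $\mathrm{sinc}^2(z/2)$ has Fourier transform $2(1-2|\omega|)_+$, and (iii) uses $\sum m_vm_{v'}\le3^d\sum m_v^2$.

Average over $x\in\mathcal X$. For any set of at most $T$ queries, some $x$ has $\sum_tg_x(x_t)^2\le15^dD/T$. By (4), this point has $\sigma^2(x)\ge D/(16^dT)$. Choose such a point $T$ times in succession. Since $D\le T$,
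$$\gamma_T(k)\ge\sum_{t=1}^T\log\big(1+\sigma_{t-1}^2(x_t)\big)\ge\frac D{2\cdot16^d}.\qquad∎$$

### A.3 Posterior variance bounds

**The window.** Let $q$ be the least even integer with $q\ge\log(6dT)$. Take the density of a sum of $q$ independent uniform variables on $[-\frac1{2q},\frac1{2q}]$, and divide it by its value at zero to obtain $\psi_1$. That value is the maximum of the density and is at least one. Hence $\psi_1$ is supported on $[-\frac12,\frac12]$, takes values in $[0,1]$, is $q^2$-Lipschitz, and satisfies $0\le\hat\psi_1(\xi)\le\mathrm{sinc}^q(\xi/q)$.

Set $\psi(u)=\prod_i\psi_1(u_i)$. For every $\xi\in\mathbb R^d$,
$$\sum_{j\in\mathbb Z^d}\hat\psi(j-\xi)=1,\qquad\sum_{\|j-\xi\|_\infty>q}\hat\psi(j-\xi)\le2d\pi^{-q}\Big(1+\int_q^\infty(q/t)^qdt\Big)\le\frac1T.\tag{5}$$
The identity is Poisson summation. The inequality follows from it and from $\hat\psi_1(t)\le(q/(\pi|t|))^q$.

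**The local expansion.** Fix $x\in\mathcal G$. Put $b_i=\min\{x_i,1-x_i\}$, and write $z=x+b\circ u$, where $\circ$ is the coordinatewise product. For $j\in\mathbb Z^d$ define
$$w_j(z)=\frac{\psi(u)\cos(2\pi\langle j,u\rangle)}{\phi(z)\prod_ib_i},\qquad c_j(g)=\mathbb E_{z\sim\phi}[w_j(z)g(z)]=\int g(x+b\circ u)\psi(u)\cos(2\pi\langle j,u\rangle)\,du.$$
On the support of $\psi$ we have $z\in\mathcal X$ and $\min\{z_i,1-z_i\}+1/J\le5b_i/2$. Put $A=(5Z/2)^d\ge1$. For any finite $\Omega\subset\mathbb Z^d$, this bound and Parseval's identity give
$$|w_j|\le A,\qquad\mathbb E_\phi\Big(\sum_{j\in\Omega}w_j\Big)^2\le A|\Omega|.\tag{6}$$

**Lemma A.1.** *For each stationary $k$ and $x\in\mathcal G$ there is a set $\Omega$ with $|\Omega|\le2(2q+3)^dD(k)$ such that all $g\in\mathcal H_k$ satisfy*
$$\sum_jc_j(g)=g(x),\qquad\sum_{j\notin\Omega}|c_j(g)|\le\|g\|_k\big(\sqrt{D(k)/T}+1/T\big).$$

*Proof.* Represent $g$ as in (1) with $\alpha$ of minimal norm. Then
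$$c_j(g)=\mathrm{Re}\int\alpha(\omega)e^{2\pi i\langle\omega,x\rangle}\,\frac{\hat\psi(j-b\circ\omega)+\hat\psi(j+b\circ\omega)}2\,\varrho(d\omega).$$
By (5), the fractions are non-negative and sum to one over $j$. This proves the identity.

Call $Q_v$ heavy if $\varrho(Q_v)\ge1/T$. There are at most $D(k)$ heavy cells, and the other cells have total mass at most $D(k)/T$. Let $\Omega$ contain every $j$ within sup-distance $q+1$ of $\pm b\circ v$ for some heavy $Q_v$. By (5), heavy cells contribute at most $T^{-1}\int|\alpha|\,d\varrho\le\|g\|_k/T$ to the sum outside $\Omega$. By Cauchy–Schwarz, the other cells contribute at most $\|g\|_k\sqrt{D(k)/T}$. ∎

We use Bernstein's inequality in Hilbert space (Smale and Zhou, 2007, Lemma 2). If $\xi_1,\dots,\xi_n$ are i.i.d. with $\|\xi_t\|\le U$ and $\mathbb E\|\xi_t\|^2\le V$, then with probability at least $1-2e^{-\lambda}$,
$$\Big\|\frac1n\sum_t\xi_t-\mathbb E\xi_1\Big\|\le C\Big(\frac{U\lambda}n+\sqrt{\frac{V\lambda}n}\Big).\tag{7}$$

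*Proof of Lemma 4.2.* Take $\Omega$ from Lemma A.1. Put $w=\sum_{j\in\Omega}w_j$ and $V=A(|\Omega|+D(k)+1)$. By Lemma 3.2, $V\le C(1+\gamma_T(k))\log^{2d}(LT)$, so it suffices to show $\sigma^2(x)\le CV/n$.

If $V\lambda>n$, taking $a=0$ in (2) gives $\sigma^2(x)\le1/\lambda<V/n$. Otherwise take $a_t=w(x_t)/n$. Lemma A.1 gives
$$\|k_x-\mathbb E_\phi[w(z)k_z]\|_k^2\le2V/n.$$
By (6), $|w|\le V$, $\mathbb Ew^2\le V$ and $\mathbb Ew^4\le V^3$. Apply (7) to $w(x_t)k_{x_t}$ and to $w(x_t)^2$. With probability at least $1-4e^{-\lambda}$,
$$\Big\|\sum_ta_tk_{x_t}-\mathbb E_\phi[w(z)k_z]\Big\|_k^2\le\frac{CV\lambda}n,\qquad\|a\|_2^2\le\frac{CV}n.$$
Substituting into (2) finishes the proof. ∎

### A.4 Regret upper bounds

Restricting the search to $\mathcal G$ costs at most $B/T$. Maximising any estimate $\hat f$ over $\mathcal G$ therefore gives
$$S_T\le2\max_{\mathcal G}|\hat f-f|+B/T.\tag{8}$$

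*Proof of Theorem 4.3.* Apply Lemma 3.1 with $\Lambda=\lambda$, and Lemma 4.2, to the $M$ kernels $k_{m^*m}$ at every grid point. The total failure probability is at most $6MJ^de^{-\lambda}=\delta$. For $m\le m^*$, subadditivity gives $\gamma_T(k_{m^*m})\le2\gamma_T(k_{m^*})$. Thus, on $\mathcal G$,
$$|\hat f-f|\overset{(i)}\le2\hat\varepsilon_{m^*}\overset{(ii)}\le C\beta\log^d(LT)\sqrt{(1+\gamma_T(k_{m^*}))/n},$$
where (i) is Lemma 4.1 and (ii) is Lemma 4.2. Conclude by (8). ∎

*Proof of Theorem 4.4.* Draw $n$ queries from $\phi$. Set
$$N=q^2J,\qquad\tau=A(B+R)\sqrt{\frac2n\log\frac{2(2N+1)^dJ^d}\delta}.$$
For each $x\in\mathcal G$, compute $\hat c_j=n^{-1}\sum_tw_j(x_t)y_t$ and
$$\hat f(x)=\sum_{\|j\|_\infty\le N}\hat c_j\mathbf 1\{|\hat c_j|>2\tau\}.$$
Recommend a maximiser of $\hat f$. This takes polynomial time.

Write $c_j=c_j(f)$. By (6) and $|f|\le B$, the error $\hat c_j-c_j$ is $A(B+R)/\sqrt n$-sub-Gaussian. With probability at least $1-\delta$, every computed coefficient has error at most $\tau$. A retained coefficient then has $|c_j|>\tau$, and a discarded one has $|c_j|\le3\tau$.

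The periodic extension of $u\mapsto f(x+b\circ u)\psi(u)$ is $B(L+q^2)$-Lipschitz in each coordinate. Shifting one coordinate by half a period of the cosine gives $|c_j|\le B(L+q^2)/(4\|j\|_\infty)$. This is at most $\tau$ when $\|j\|_\infty>N$. Hence
$$|\hat f(x)-f(x)|\overset{(i)}\le3\sum_j\min\{|c_j|,\tau\}\overset{(ii)}\le3\tau|\Omega|+3B\big(\sqrt{D(k)/T}+1/T\big),$$
where (i) collects the three cases and (ii) is Lemma A.1. Conclude by Lemma 3.2 and (8). ∎

*Proof of Theorem 4.5.* The caps follow from $|f|\le1$. Use the better of the two algorithms with $\delta=1/T$. After $n$ queries its expected simple regret is $\tilde O(\sqrt{\gamma\ell/n})$. Taking $n=T$ bounds $S^*$. Taking $n=\min\{T,\lceil(\gamma\ell T^2)^{1/3}\rceil\}$ and then repeating the recommendation gives the last term in the bound on $R^*$.

For the middle term we may assume $M\gamma\le T$. We use phased elimination (Li and Scarlett, 2022) with $\lambda=1$ and the kernel $\sum_mk_m$. For this kernel, $f$ has norm at most one and the information gain is at most $M\gamma$.

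Phase $i$ starts a fresh posterior and makes $n=2^i$ queries, each at a surviving grid point of largest variance. At its end, $n\log(1+\sigma^2(x))\le M\gamma$ for every survivor. Thus $\sigma^2(x)\le2M\gamma/n$ once $n\ge M\gamma$. Within a phase the queries do not depend on the noise, so Lemma 3.1 applies.

Eliminate each point whose upper confidence bound is below another point's lower bound. With probability at least $1-1/T$, the best grid point always survives, and after each such phase every survivor has gap $\tilde O(\sqrt{M\gamma/n})$. Summing over phases gives $\tilde O(M\gamma+\sqrt{M\gamma T})=\tilde O(\sqrt{M\gamma T})$. ∎

### A.5 Hiding a planted signal

From now on $T$ is large and the noise is $\mathcal N(0,1)$. It suffices to take $d=1$, since functions and kernels may ignore the other coordinates.

Call a real 1-periodic trigonometric polynomial *normalised* if the absolute values of its Fourier coefficients sum to at most one. If its degree is at most $N$, it is $2\pi N$-Lipschitz. We use the following consequence of (1).

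**(K)** A symmetric measure $\varrho$ on $\mathbb Z$ with mass at most one and $D$ atoms defines a kernel of rank at most $D$, so $\gamma_T\le D\log(1+T)$. This kernel is correct for every real function whose Fourier coefficients are bounded in absolute value by $\varrho$. In particular, every normalised polynomial with $D$ frequencies has such a kernel.

**Lemma A.2.** *Let $G,G'$ be random functions bounded in absolute value by $a$, and let a learner make at most $n$ queries. Suppose that, along every query sequence it can produce, the mixed moments of $G$ and $G'$ of order at most $p$ differ by at most $\kappa$. Then for every $u\ge2$, the laws of its run under $G$ and $G'$ have total variation distance at most*
$$u^{-p}e^{u^2na^2/2}+pn^p\kappa.$$

*Proof.* Condition on the learner's random seed, and pad the run with dummy queries at which both functions vanish. Let $\mathbb E_0$ refer to pure-noise observations. For $z\in\mathbb C$ write
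$$\Lambda_G(z)=\prod_{t=1}^n\exp\big(zy_tG(x_t)-z^2G(x_t)^2/2\big)=\sum_{j\ge0}z^jH_j(G).$$
The likelihood ratio of the run against pure noise is $\mathbb E_G\Lambda_G(1)$. We have
$$|\Lambda_G(z)|\le\Lambda_G(\mathrm{Re}\,z)\,e^{|z|^2na^2/2},\qquad\mathbb E_0\Lambda_G(\mathrm{Re}\,z)=1.$$
Cauchy's formula on $|z|=u$ gives $\mathbb E_0|H_j(G)|\le u^{-j}e^{u^2na^2/2}$, and likewise for $G'$. The orders $j>p$ therefore contribute at most the first term of the bound.

For $1\le j\le p$, the Hermite expansion writes $H_j(G)$ as a sum of at most $n^j$ terms
$$\prod_t\frac{\mathrm{He}_{j_t}(y_t)}{j_t!}\,G(x_t)^{j_t},\qquad\sum_tj_t=j.$$
Under $\mathbb E_0$ the $y_t$ are independent and $\mathbb E_0|\mathrm{He}_i(y_t)|\le\sqrt{i!}$. Each term therefore contributes at most $\kappa$. ∎

The next lemma drives Theorems 5.1 and 5.2(b). Its setting is as follows.

- The integers $p,s,n$ lie in $[1,T]$, and $\kappa=T^{-p-4}$.
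- The amplitude satisfies $0<a\le1/s$. The energy $\eta=na^2$ satisfies $\eta\le1/4$ and $\eta^p\le T^{-4}$.
- The secret $\theta$ is uniform on a finite set, and $\mathcal Z\subseteq[0,1]$ is closed.
- The null law $\nu_0$ and the finitely supported planted laws $\nu_\theta$ are laws on normalised polynomials of degree at most $N$, called *pieces*.

Define
$$\Delta_\theta(x_1,\dots,x_j)=\mathbb E_{\nu_\theta}\prod_ih(x_i)-\mathbb E_{\nu_0}\prod_ih(x_i).$$

**Lemma A.3.** *Assume:*

*(H1) $\mathbb E_\theta\Delta_\theta(x_1,\dots,x_j)^2\le\kappa^3$ for every tuple with $j\le p$.*

*(H2) On $\mathcal Z$, all pieces are non-negative and $\mathbb E_{\nu_0}h\le\kappa$.*

*Then for each $\theta$ there is a law $\Pi_\theta$ on at most $\exp(C(1+s\eta)\log^2(NT))$ functions $F=a\sum_{j=1}^sh_j$, with each $h_j$ in the support of $\nu_\theta$, such that:*

*1. Each such $F$ satisfies $\|F-sa\,\mathbb E_{\nu_\theta}h\|_\infty\le\upsilon:=Ca\sqrt{s\log(NT)}$.*

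*2. Let a learner make at most $T$ queries to $F\sim\Pi_\theta$, at most $n$ of them outside $\mathcal Z$. With probability at least $1/2$, including over $\theta$, all its queries satisfy $|\Delta_\theta(x_t)|\le\kappa$.*

*Proof.* Call a tuple of length at most $p$ *revealing* if $|\Delta_\theta|>\kappa$. By (H1) and Markov's inequality, a fixed tuple is revealing for at most a fraction $\kappa$ of the secrets.

Let $\mathcal A_\theta$ run the learner, but *abort* just before any query that would complete a revealing tuple, with repetitions allowed. Let $\mathcal B_\theta$ do the same, except that it answers queries in $\mathcal Z$ itself with fresh pure noise. Thus $\mathcal B_\theta$ makes at most $n$ real queries. Let $W\ge0$ be the sum of $F(x_t)$ over the queries that it answers itself.

**Step 1: independent pieces.** First draw $h_1,\dots,h_s$ independently from $\nu_0$. The run of $\mathcal B_\theta$ is an initial segment of a run whose law does not depend on $\theta$. That run contains at most $pT^p$ tuples. The abort probability, averaged over $\theta$, is therefore at most $pT^p\kappa\le T^{-3}$.

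Now replace the pieces by draws from $\nu_\theta$, one at a time. The learner can simulate the other $s-1$ pieces, so Lemma A.2 applies to the single function $ah$ being replaced. Its moment condition holds because of the abort rule. With $u=\eta^{-1/2}$, each replacement costs at most $2T^{-2}+T^{-3}$ in total variation. With all pieces planted, the average abort probability is at most $4/T$.

To bound $W$, compare this planted run with the run in which $h_j$ is omitted from the observations. The likelihood ratio has second moment at most $e^\eta$. In the run without $h_j$, the queries are independent of $h_j$. At a non-revealing $x\in\mathcal Z$, (H2) gives $\mathbb E_{\nu_\theta}h(x)^2\le\mathbb E_{\nu_\theta}h(x)\le2\kappa$. Applying Cauchy–Schwarz to each piece and each query yields
$$\mathbb EW\le saT\sqrt{2\kappa e^\eta}\le2/T.$$

**Step 2: a short list.** The function $F-\mathbb EF$ is $4\pi Nsa$-Lipschitz. Hoeffding's inequality on a grid of spacing $1/(4\pi Ns)$ shows that claim 1 holds with probability at least $1/2$. Condition on this event. The abort probability and $\mathbb EW$ at most double.

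The function $F$ has $2N+1$ real coefficients. By Carathéodory's theorem, some law $\Pi_\theta$ on at most $(2N+2)^{p'}$ points of the conditional support has the same moments of order at most $p'$ as the conditional law. Take
$$p'=\lceil3(n+1)\upsilon^2+2\log_2T\rceil.$$
This gives the stated support size. Apply Lemma A.2 to $F-sa\,\mathbb E_{\nu_\theta}h$, with $u=2$ and exactly matching moments. No learner with $n+1$ real queries distinguishes $\Pi_\theta$ from the conditional law with advantage above $T^{-2}$. The average abort probability of $\mathcal B_\theta$ under $\Pi_\theta$ is thus at most $9/T$.

To transfer the bound on $W$, let $\mathcal B_\theta$ finish by choosing $t$ uniformly from $\{1,\dots,T\}$. If it answered the $t$-th query itself, it now queries that point for real. Otherwise it draws pure noise. Since $0\le F\le1$ on $\mathcal Z$, the resulting value $y$ satisfies
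$$\frac{\mathbb EW}{3T}\le\mathbb P(y>0)-\frac12\le\frac{\mathbb EW}{2T}.$$
The middle expression is at most $2T^{-2}$ under the conditional law, hence at most $3T^{-2}$ under $\Pi_\theta$. Therefore $\mathbb EW\le9/T$ under $\Pi_\theta$.

**Step 3: restoring the observations.** The total variation distance between $\mathcal N(v,1)$ and $\mathcal N(0,1)$ is at most $|v|/2$. Coupling observation by observation, the runs of $\mathcal A_\theta$ and $\mathcal B_\theta$ differ with probability at most $\mathbb EW/2$. Hence $\mathcal A_\theta$ aborts with average probability at most $14/T\le1/2$. If it does not abort, no single query is revealing. ∎

### A.6 Simple regret lower bound

We use the Fejér bump $\Phi_s(x)=\big(\sin(\pi sx)/(s\sin\pi x)\big)^2$. It is normalised, has $2s-1$ frequencies, and satisfies
$$\Phi_s\ge0,\qquad\Phi_s(0)=1,\qquad\sum_{v=0}^{s-1}\Phi_s(x-v/s)=1.\tag{9}$$

*Proof of Theorem 5.1.* Count the recommendation as one more query. Since $\gamma_T\le\gamma_{T+1}$, it suffices, up to the value of $c$, to treat learners that recommend their last query. Put $s=\lfloor\gamma/(2\log(1+T))\rfloor$.

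*Case $\ell<\log^5T$.* We use the bump argument of Scarlett et al. (2017). Let $f_v=\varepsilon\Phi_s(\cdot-v/s)$ with $\varepsilon=\sqrt{s/T}$. By (K), one kernel is correct for all $f_v$. By (9), the Kullback–Leibler divergence from the run under zero to the run under $f_v$ averages at most $\varepsilon^2T/(2s)=1/2$. Pinsker's inequality gives average regret at least $\varepsilon(1-1/s-1/2)\ge\varepsilon/4$. This is the claim.

*Case $\ell\ge\log^5T$.* Apply Lemma A.3 with $\mathcal Z=\emptyset$ and
$$n=T,\qquad p=\lceil2\log_2T\rceil,\qquad\ell'=\ell/\log^5T,\qquad a=\min\{1/s,\sqrt{\ell'/(sT)}\}.$$
Since $\ell\le\gamma$, we have $\eta\le\ell'/s\le1/4$, and so $\eta^p\le T^{-4}$.

Choose a prime $N\in[\kappa^{-3},2\kappa^{-3}]$. Then $\log N=O(\log^2T)$, so $2\pi N\le L$. Let $\theta$ be uniform on $\{0,1/N,\dots,(N-1)/N\}$. With $\omega$ uniform on $\{1,\dots,N\}$ and $\varphi$ a uniform phase, define
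$$\nu_\theta:\ h(x)=\cos(2\pi\omega(x-\theta)),\qquad\nu_0:\ h(x)=\cos(2\pi\omega x+\varphi).$$
Let $E(t)=N^{-1}\sum_{\omega=1}^Ne^{2\pi i\omega t}$. Expanding the cosines gives
$$\Delta_\theta(x_1,\dots,x_j)=2^{-j}\sum_{\chi\in\{\pm1\}^j:\ \sum_i\chi_i\ne0}E\Big(\sum_i\chi_ix_i-\theta\sum_i\chi_i\Big).$$
As $N$ is a prime exceeding $p$, orthogonality shows that each summand has mean square modulus $1/N$ over $\theta$. This proves (H1), and (H2) is vacuous.

Take $f=F$, and assign a kernel by (K) to every function in every support. Each kernel has at most $2s$ atoms, so $\gamma_T\le\gamma$. The logarithm of the number of kernels is at most $C(1+\ell')\log^4T\le\ell-1\le\log M$.

We have $F(\theta)=sa$. With probability at least $1/2$, every query has $F(x_t)\le sa\kappa+\upsilon\le sa/2$. The expected simple regret is therefore at least
$$sa/4=\tfrac14\min\{1,\sqrt{s\ell'/T}\}.\qquad∎$$

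### A.7 Cumulative regret lower bounds

We first embed a Boolean cube in the interval so that every conjunction has few frequencies.

**Lemma A.4.** *For all large $r$ there are normalised polynomials $P$ and $h_{I,b}$, indexed by $I\subseteq\{1,\dots,r\}$ and $b\in\{0,1\}^I$, with the following properties. Each takes values in $[0,1]$, has degree at most $r^{3r}$, and has at most $3r^5$ frequencies. Moreover, with $\mathcal Z=\{P\le r^{-17}\}$:*

*1. For each $u\in\{0,1\}^r$ there is $x_u\in[0,1)$ such that $P(x_u)=0$, and $h_{I,b}(x_u)=1$ whenever $u_I=b$.*

*2. For each $x\in\mathcal Z$ there is $u\in\{0,1\}^r$ such that $h_{I,b}(x)\le e^{-2r}$ whenever $u_I\ne b$.*

*Proof.* By Chebyshev's estimate, there are distinct primes $p_1,\dots,p_r\in[4r,r^2]$. Put $N_0=\prod_ip_i$ and $\vartheta_i(x)=N_0x/p_i$. Define
$$P=\frac1r\sum_i\sin^2(\pi\vartheta_i)\sin^2\big(\pi(\vartheta_i-1/p_i)\big),$$
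$$h_{I,b}=\cos^{2r^5}(\pi\Psi),\qquad\Psi=\sum_{i\in I}(-1)^{b_i}(\vartheta_i-b_i/p_i).$$
Products and averages of normalised polynomials are normalised. The bounds on degrees and frequencies follow directly from these formulas.

By the Chinese remainder theorem, some $x_u\in N_0^{-1}\mathbb Z\cap[0,1)$ has $\vartheta_i(x_u)\equiv u_i/p_i$ modulo one for all $i$. This proves claim 1.

Let $\|t\|$ denote the distance from $t$ to $\mathbb Z$, and let $x\in\mathcal Z$. Since $\sin^2(\pi t)\ge4\|t\|^2$, there are bits $u_i$ with $\|\vartheta_i(x)-u_i/p_i\|\le r^{-4}/2$. If $u_I\ne b$, then modulo one $\Psi(x)$ is within $r^{-3}/2$ of
$$\sum_{i\in I:\ u_i\ne b_i}1/p_i\in[r^{-2},1/4].$$
Hence $\|\Psi(x)\|\ge r^{-2}/2$. Claim 2 follows from $\cos^2(\pi t)\le e^{-\pi^2\|t\|^2}$. ∎

In both parts below, once $r$ is chosen we set
$$s=\lfloor\gamma/(6r^5\log(1+T))\rfloor.$$

*Proof of Theorem 5.2(a).* Take $r=\lceil\log_2T\rceil$, so that $s\ge12$. Choose $M'=\min\{M,T\}$ distinct vertices $\theta\in\{0,1\}^r$, and write $h_\theta$ for $h_{I,\theta}$ with $I=\{1,\dots,r\}$. For $0\le v<s$ and $0<\varepsilon\le1/2$, define
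$$g_{\theta v}(x)=h_\theta(sx)\,\Phi_s\Big(x-\frac{x_\theta+v}s\Big),\qquad f_0(x)=-\frac{P(sx)}2,\qquad f_{\theta v}=f_0+\varepsilon g_{\theta v}.$$
Then $\max f_0=0$ and $\max f_{\theta v}=\varepsilon$.

For fixed $\theta$, the functions $g_{\theta v}$ are translates of one another. Let the spectral measure of $k_\theta$ be the absolute Fourier coefficients of $f_0$ plus half those of $g_{\theta0}$. It has at most $6r^5s$ atoms. By (K), $\gamma_T(k_\theta)\le\gamma$, and $k_\theta$ is correct for $f_0$ and for every $f_{\theta v}$, whatever $\varepsilon$ is. All these functions are $L$-Lipschitz.

Fix a learner with worst-case expected regret $\bar R$ for this list, and let $\mathbb E_0$ refer to its run on $f_0$. Let $\bar n$ be the expected number of queries in that run with $P(sx_t)>r^{-17}$. Then $\bar n\le2r^{17}\bar R$. At every other query, Lemma A.4 gives $\sum_\theta h_\theta(sx_t)\le2$. By (9),
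$$\frac1{M's}\sum_{\theta,v}\mathbb E_0\sum_tg_{\theta v}(x_t)\le\Gamma:=\frac{2T}{M's}+\frac{\bar n}s\le\frac T4.$$
The divergence from the run on $f_0$ to the run on $f_{\theta v}$ therefore averages at most $\varepsilon^2\Gamma/2$. Take $\varepsilon=\frac12\min\{1,\Gamma^{-1/2}\}$. Then
$$\bar R\overset{(i)}\ge\varepsilon\Big(T-\Gamma-\frac{T\varepsilon\sqrt\Gamma}2\Big)\overset{(ii)}\ge\frac T4\min\{1,\Gamma^{-1/2}\},$$
where (i) uses $R_T\ge\varepsilon\sum_t(1-g_{\theta v}(x_t))$ with the inequalities of Pinsker and Jensen, and (ii) uses $\Gamma\le T/4$.

If $\Gamma\le1$, then $\bar R\ge T/4$. Otherwise, according to which term of $\Gamma$ is larger,
$$\bar R\ge\frac18\sqrt{M'sT}\qquad\text{or}\qquad\bar R^3\ge\frac{sT^2}{64r^{17}}.$$
Each alternative implies (a), since $s\ge c\gamma/\log^6T$ and $\gamma\le T$. ∎

*Proof of Theorem 5.2(b).* It suffices to prove the bound with $T^{-3\zeta}$ for $\zeta<1/6$. If $\ell\le T^{6\zeta}$, it follows from (a). Assume $\ell>T^{6\zeta}$, and let $T$ be large depending on $\zeta$.

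**The pieces.** Put $p=\lceil4/\zeta\rceil$, $\kappa=T^{-p-4}$, and
$$m=\lceil\log_2(2/\kappa)\rceil,\qquad t_0=\Big\lfloor\frac{\zeta\log T}{\log2m}\Big\rfloor,\qquad w=(2m)^{\lceil6(p+4)/\zeta\rceil},\qquad r=mw.$$
Then $w^{-t_0}\le\kappa^3$, and $r$ is polylogarithmic in $T$. Use Lemma A.4 with this $r$, and put $N=r^{3r}$. A suitable $C_\zeta$ ensures $2\pi N\le L$.

Take a field of characteristic two whose size lies in $[m,2m)$. Evaluate a uniformly random polynomial of degree below $t_0$ at $m$ distinct points, and keep one fixed binary coordinate of each value. The resulting vector $e\in\{0,1\}^m$ has $t_0$-wise independent uniform bits, and
$$\mathbb P(e=0)\ge(2m)^{-t_0}\ge T^{-\zeta}.$$

Split the $r$ coordinates into $m$ blocks of size $w$. Let $I$ contain one uniformly chosen coordinate from each block, and let $\theta$ be uniform on $\{0,1\}^r$. A piece is $h_{I,b}$, where $b=\theta_I\oplus e$ under $\nu_\theta$ and $b$ is uniform under $\nu_0$.

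**The hypotheses of Lemma A.3.** On $\mathcal Z$, we have $\mathbb E_{\nu_0}h\le2^{-m}+e^{-2r}\le\kappa$. This is (H2).

For (H1), fix a tuple and write $G(I,b)=\prod_ih_{I,b}(x_i)$. Let $\hat G(I,V)$ be its Walsh coefficients in $b$, indexed by sets $V$ of blocks. Let $I_V$ be the coordinates chosen in those blocks. Limited independence removes every term with $1\le|V|\le t_0$, so
$$\Delta_\theta=\sum_{|V|>t_0}\mathbb E\big[(-1)^{\sum_{j\in V}e_j}\big]\sum_{I_V}w^{-|V|}\,\mathbb E[\hat G(I,V)\mid I_V]\,(-1)^{\sum_{i\in I_V}\theta_i}.$$
The characters of $\theta$ in this sum are distinct. By Parseval and Jensen,
$$\mathbb E_\theta\Delta_\theta^2\le\sum_{|V|>t_0}w^{-|V|}\,\mathbb E_I\hat G(I,V)^2\le w^{-t_0}\le\kappa^3.$$

Finally, set
$$\ell'=\ell T^{-2\zeta},\qquad n=\min\{T,\lfloor(s\ell'T^2)^{1/3}\rfloor\},\qquad a=\min\Big\{\frac{r^{-17}}{4s},\sqrt{\frac{\ell'}{sn}}\Big\}.$$
Since $s\ge\gamma T^{-\zeta}\ge\ell T^{-\zeta}$, we have $\eta\le\ell'/s\le T^{-\zeta}$. Thus Lemma A.3 applies.

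**The list.** Take $f=-P/2+F$ with $F\sim\Pi_\theta$. This function is normalised and has at most $3r^5(s+1)$ frequencies. By (K), it has a correct kernel with $\gamma_T\le\gamma$. The logarithm of the number of kernels is at most
$$r+C(1+\ell')\log^2(NT)\le\ell-1\le\log M.$$

**The regret.** Put $H=saT^{-\zeta}$. Since $s\ge T^{5\zeta}$, we have $\upsilon\le H/8$. Three bounds follow.

- At $x_\theta$, $f\ge sa\,\mathbb P(e=0)-\upsilon\ge7H/8$.
- At any $x\in\mathcal Z$ with $|\Delta_\theta(x)|\le\kappa$, $f\le2\kappa sa+\upsilon\le3H/8$.
- Outside $\mathcal Z$, $f\le-r^{-17}/2+sa\le-r^{-17}/4$.

Stop the learner just before its $(n+1)$-th query outside $\mathcal Z$. As $P$ is known, Lemma A.3 applies to this stopped learner. With probability at least $1/2$, either the original learner makes more than $n$ queries outside $\mathcal Z$, or each of its $T$ queries has regret at least $H/2$. Therefore
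$$\mathbb ER_T\ge\frac12\min\Big\{\frac{nr^{-17}}4,\frac{TH}2\Big\}\overset{(i)}\ge\frac{nT^{-\zeta}}{16r^{17}}\overset{(ii)}\ge T^{-2\zeta}\min\big\{T,(\gamma\ell)^{1/3}T^{2/3}\big\},$$
where (i) uses $n\le T$ and $n^3\le s\ell'T^2$, and (ii) uses that $r$ and $\gamma/s$ are polylogarithmic in $T$. ∎
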